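\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\COR}{\mathrm{COR}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\title{Compressing Exponential-Size LPs:\\ Integrality Gap $1+\epsilon$ for Every Monotone Dynamic Program}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear programs with exponentially many variables and constraints, in which each row and column is sparse and can be computed from its name by a small circuit. We show that every such program has a polynomial-sized substitute, which can be built deterministically without knowing the objective. The substitute keeps all solutions of polynomially bounded $\ell_1$ norm, and each of its points extends to a vector satisfying \emph{all} original constraints up to an inverse-polynomial error. Sparsity, the circuits and the norm bound are all necessary.

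It follows that every dynamic program with one monotone resource of exponential range has a cost-independent LP with integrality gap $1+\epsilon$, of size polynomial in the input length and $1/\epsilon$. Restricted shortest paths and capacitated lot-sizing are examples. We obtain the same guarantee for the throughput of multicommodity flows over time, without extending the time horizon.
\end{abstract}

\section{Introduction}
In the \emph{restricted shortest path problem}, each arc of a digraph has a cost and a length, and we seek a cheapest path between two given nodes whose length is within a budget. The problem has an exact LP formulation: make one copy of each node for every possible length travelled so far, and send a unit of flow through the copies. Similar \emph{pseudo-polynomial} formulations are common in packing, scheduling and production planning. They work for all costs at once, but their size is exponential in the input length.

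Many of these problems also have a fully polynomial-time approximation scheme (FPTAS), which rounds the costs and tabulates the least resource usage for each rounded cost. This table is small, but it depends on the costs. In his paper on multidimensional knapsack, Pritchard~\cite[\S1.1]{Pritchard} pointed out that we lack a way to turn such a scheme into an LP, because attaching the resource constraint to a shortest-path LP destroys integrality. He also stressed the goal of LPs that do not depend on the costs, since these approximate the integer hull itself.

We reach this goal by compressing the large LP. The method uses almost nothing about the underlying problem. Call a rational system
\[ Az\ge b,\qquad z\ge 0 \]
\emph{$s$-succinct} if its rows and columns are named by the strings in $\{0,1\}^N$, for some $N\le s$, and the following hold.
\begin{itemize}
\item The entries of $A$ lie in $[-1,1]$, and each row and each column has at most $s$ nonzeros.
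\item We are given two Boolean circuits of size at most $s$. One maps the name of a column to a list of its nonzero entries, with their row names and values. The other does the same for a row, and also outputs its right-hand side.
\item At most $s$ rows have a positive right-hand side, and their names are given.
\end{itemize}
Unused names stand for zero rows or columns. There may be exponentially many negative right-hand sides, so upper bounds and capacity constraints are allowed.

Our main result is as follows. Fix $n\le s$ distinct columns, thought of as the natural variables of the problem, and let $\pi z\in\R^n$ be the restriction of $z$ to them.

\begin{theorem}\label{thm:main}
Given an $s$-succinct system, an integer $K\ge1$ and $\delta\in(0,1)$, we can construct in deterministic time $\poly(s,K,1/\delta)$ an LP whose projection $Q$ onto its first $n$ variables satisfies
\[
\{\pi z \mid z\ge0,\ Az\ge b,\ \|z\|_1\le K\}\ \subseteq\ Q\ \subseteq\ \{\pi z\mid z\ge 0,\ Az\ge b-\delta\mathbf 1\}.
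\]
\end{theorem}

To interpret this, suppose dual multipliers $y\ge0$ prove an inequality $c\cdot\pi z\ge\mu$ from the large system. Then $c\cdot x\ge\mu-\delta\|y\|_1$ holds on $Q$. Thus one small LP captures every dual proof of polynomial norm, even though these proofs together may involve exponentially many rows.

The first application is to dynamic programming. A \emph{monotone program} has a set $V$ of subproblems, one of which is the root, a set $E$ of rules, and a resource range $D=\{0,\dots,2^B-1\}$. A rule $e$ has a head $v_0(e)\in V$ and $r\in\{0,1,2\}$ tails $v_1(e),\dots,v_r(e)$, none of them the root. It also has a nondecreasing function $\phi_e:D^r\to D\cup\{\infty\}$, given by a circuit. A \emph{solution of $v$ with usage $t_0\in D$} consists of a rule $e$ with head $v$, together with solutions of its tails with usages $t_1,\dots,t_r$ such that $\phi_e(t_1,\dots,t_r)\le t_0$. The value $\infty$ is used to express budgets and deadlines.

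The program has \emph{size $s$} if $V$ can be ordered so that tails precede heads, and $s$ bounds $|V|$, $|E|$, $B$, the circuit sizes and the number of rule applications in any solution. A solution of the root gives a vector in $\mathbb Z^E$ counting the applications of each rule. Let $P$ be the convex hull of these vectors, and assume $P\neq\emptyset$.

\begin{theorem}\label{thm:dp}
Given a monotone program of size $s$ and $\epsilon\in(0,1)$, we can construct in time $\poly(s,1/\epsilon)$ an LP whose projection $Q\subseteq\R^E_{\ge0}$ contains $P$, such that every point of $Q$ is within $\ell_1$ distance $\epsilon$ of $P$. Moreover, for every $c\ge0$,
\[ \min_{x\in Q}c\cdot x\ge(1-\epsilon)\min_{x\in P}c\cdot x,\qquad \max_{x\in Q}c\cdot x\le(1+\epsilon)\max_{x\in P}c\cdot x. \]
\end{theorem}

Theorem~\ref{thm:main} also applies when solutions are fractional and have exponentially large support. Consider a loopless digraph with transit times $\tau_e$, capacities $u_e$ and a horizon $H$, all nonnegative integers written in binary. There are $k$ commodities, each with a source and a different sink. A \emph{timed path} is a simple path $e_1,\dots,e_\ell$ from a commodity's source, with integer arrival times $t_j\ge t_{j-1}+\tau_{e_j}$, where $t_0=0$. Thus waiting at nodes is allowed. The path is \emph{complete} if it ends at that commodity's sink by time $H$. A \emph{flow over time} assigns nonnegative amounts to complete timed paths, so that at most $u_e$ units arrive along arc $e$ at each time. The \emph{throughput region} is the set of vectors in $\R^k$ of total amounts that can be delivered.

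\begin{theorem}\label{thm:flow}
Let $P$ be the throughput region. In time polynomial in the input length and $1/\epsilon$, we can construct an LP whose projection $Q$ satisfies $P\subseteq Q\subseteq(1+\epsilon)P$.
\end{theorem}

In particular, the optimal value of the weighted or concurrent throughput problem has an FPTAS that respects the horizon exactly. The number $k$ is part of the input.

\subsection{Related Work}
Martin, Rardin and Campbell~\cite{MRC} turn a dynamic program into an exact LP whose size is that of its full transition structure, which is exponential in our setting. General conditions under which a dynamic program yields an FPTAS were given by Woeginger~\cite{Woeginger} and Halman et al.~\cite{Halman}. See \cite{Hassin,HW} for restricted shortest paths and lot-sizing. From this literature we take the fact that a rounded monotone value function has few steps.

Cost-independent LPs have been studied most for knapsack, the simplest monotone program. For packing, Bienstock~\cite{Bienstock} obtained gap $1+\epsilon$ with size $n^{O(1/\epsilon)}$, and Pritchard~\cite{Pritchard} extended this to a fixed number of constraints. For covering, Bazzi et al.~\cite{BFHS} obtained gap $2+\epsilon$ with size $(1/\epsilon)^{O(1)}n^{O(\log n)}$. The knapsack case of Theorem~\ref{thm:dp} gives size polynomial in the input length and $1/\epsilon$ for both. This answers a question going back to Van Vyve and Wolsey~\cite{VW}, and the one-dimensional case of Pritchard's question about covering. Extra variables cannot be avoided~\cite{FS}. For capacitated lot-sizing, Carnes and Shmoys~\cite{CS} obtain gap $2$ with exponentially many inequalities.

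A maximum flow over time for one commodity can be found in polynomial time~\cite{FF}, while the multicommodity problem is NP-hard~\cite{HHS}. Fleischer and Skutella~\cite{FSk} condense the time-expanded network at the price of lengthening the horizon by a factor $1+\epsilon$. This is a different guarantee from ours, since a slightly longer horizon can increase the throughput by an unbounded factor.

We know of no earlier general result like Theorem~\ref{thm:main}. Random projections~\cite{VPL} reduce the number of equations in an LP but keep its variables. Circuits can be simulated by LPs that are exact on $0$-$1$ inputs~\cite{ABTW}, but in gate-by-gate simulations an error can grow exponentially with the depth. Correspondingly, Hrube\v{s}'s~\cite{Hrubes} passage from circuits to nonnegative factorizations has a margin that may be tiny. Fiorini, Huynh and Weltge~\cite{FHW} obtain strong relaxations from Boolean formulas. In our simulation of circuits the error grows only linearly with the number of gates.

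\subsection{Overview}
We store the huge vector $z$ in small hash tables, as in the Count-Min sketch~\cite{CM}. This approximately preserves each coordinate. The difficulty is that a small LP also admits tables that come from no vector at all, and we must control those too. Accuracy on genuine solutions is not enough in general~\cite[\S3.4]{CLRS}. Pseudocodewords cause a similar problem in LP decoding~\cite{FWK}.

In Section~\ref{sec:hash} we build a linear hash family of polynomial size whose collision bound can be proved inside a small LP. In Section~\ref{sec:disj} we use disjunctive programming~\cite{Balas} to run a circuit on hashed data. Section~\ref{sec:main} uses this to multiply by $A$, proving Theorem~\ref{thm:main}. Sections~\ref{sec:dp} and~\ref{sec:flow} give the applications, and Section~\ref{sec:disc} explains why the hypotheses are needed.

\section{Hashing and Tracking}\label{sec:hash}
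Let $\F$ be the field with $64$ elements. Fix positive integers $d$ and $L$ with $d\le2^L$, and put $T=8L$ and $\gamma=2^{-L}$. A \emph{seed} is a vector $\rho\in\F^T$.

We hash a vector $w\in\F^d$ in $T$ rounds. Each coordinate has a \emph{level}, initially $0$. In round $t$, the coordinates on each level are grouped in increasing order into pairs, with at most one singleton left over. These groups are the \emph{blocks} of the round. For each pair $(j,j')$ we replace $w_j$ by $w_j+\rho_tw_{j'}$, leave $w_{j'}$ unchanged, and raise the level of $j'$ by one. The hash $h_\rho(w)$ lists the final values of the coordinates whose final level is less than $L$. Levels and blocks depend on neither $w$ nor $\rho$, so $h_\rho$ is linear.

Discarding $w_{j'}$ would give the usual fingerprint by evaluation of a multilinear polynomial, which one unlucky round can spoil. Keeping it on a higher level means that a collision needs $L$ unlucky rounds, much as in the Schwartz--Zippel lemma with multiplicities~\cite{DKSS}. This lets us use a field of constant size.

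\begin{lemma}\label{lem:short}
The hash has at most $L$ coordinates.
\end{lemma}
\begin{proof}
Let $n_\ell$ be the number of coordinates on level $\ell$, and let $m_\ell=\max(n_\ell-1,0)$, with $n_{-1}=0$. A round replaces $n_\ell$ by $\lceil n_\ell/2\rceil+\lfloor n_{\ell-1}/2\rfloor\le1+m_\ell/2+m_{\ell-1}$. So it multiplies $\sum_\ell4^{-\ell}m_\ell$ by at most $3/4$. This sum starts below $2^L$, and $(3/4)^8<1/8$, so it ends below $4^{-L}$. Hence $m_\ell=0$ at the end for every $\ell<L$.
\end{proof}

A \emph{table} is a nonnegative array $\sigma(\rho,y)$, indexed by seeds and hash values, such that $\sum_y\sigma(\rho,y)$ is the same for all $\rho$. This sum is its \emph{mass} $|\sigma|$. A table has $2^{O(L)}$ entries. For a nonnegative vector $z$ indexed by $\F^d$ we define its \emph{sketch} $Sz$, and for any table $\sigma$ and $a\in\F^d$ we define the \emph{readout} $\sigma[a]$, by
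\[
(Sz)(\rho,y)=\sum_{w:\,h_\rho(w)=y}z_w,\qquad\qquad \sigma[a]=\Ex_\rho\,\sigma(\rho,h_\rho(a)).
\]
Here $\rho$ is uniform. Both maps are linear and order-preserving. Call a cone \emph{small} if it is the projection of a homogeneous linear system that we can write down in time $2^{O(L)}$.

The next lemma is the key step. Its second part applies to every table in the cone, whether or not it is a sketch.

\begin{lemma}\label{lem:pin}
For each coordinate $i$ and each $\alpha\in\F$ there is a small cone $C(i,\alpha)$ of tables such that
\begin{enumerate}
\item[(i)] $Sz\in C(i,\alpha)$ whenever $z\ge0$ is supported on $\{w\mid w_i=\alpha\}$;
\item[(ii)] $\sigma[a]\le\gamma|\sigma|$ whenever $\sigma\in C(i,\alpha)$ and $a_i\ne\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use consistent local distributions in the manner of Sherali and Adams~\cite{SA}, but only on a chosen family of sets. Write $\rho^t=(\rho_1,\dots,\rho_t)$. For each such prefix and each coordinate $j$, introduce a symbol $X(\rho^t,j)$. It stands for the value of coordinate $j$ after $t$ rounds. Seeds with a common prefix share the corresponding symbols.

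A \emph{trail} is a sequence $j_0=i,j_1,\dots,j_T$ in which $j_t$ belongs to the round-$t$ block of $j_{t-1}$. There are at most $2^T$ trails. A seed $\rho$ and a trail determine a \emph{window}, consisting of
\begin{itemize}
\item $X(\rho^{t-1},j)$ and $X(\rho^t,j)$, for $1\le t\le T$ and all $j$ in the round-$t$ block of $j_{t-1}$;
\item the \emph{hash symbols} $X(\rho^T,j)$, for all $j$ of final level less than $L$.
\end{itemize}
An assignment of field elements to a window is \emph{legal} if $X(\rho^0,i)=\alpha$ and, in each of its $T$ blocks, the values after the round are correctly computed from those before it.

The linear system has a nonnegative weight for every window and every legal assignment to it. We require any two windows to have the same marginal weights on their common symbols. We also require $\sigma(\rho,\cdot)$ to be the marginal on the hash symbols in every window with seed $\rho$. All windows then have the same total weight, so $\sigma$ is a table. There are at most $128^T$ windows, each with at most $4T+L$ symbols, so the cone is small. For (i), let each $w$ contribute weight $z_w$ to the assignments obtained by actually hashing $w$.

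For (ii), we may assume $|\sigma|=1$, so each window carries a probability distribution. Let $a(\rho^t,j)$ be the values obtained by hashing $a$. Draw $\rho$ uniformly. We will build a random trail and assign values to its window, maintaining
\begin{equation}\label{eq:inv} X(\rho^t,j_t)\ne a(\rho^t,j_t). \end{equation}
Start with $j_0=i$ and $X(\rho^0,i)=\alpha$.

In step $t$, consider the round-$t$ block of $j_{t-1}$. Take any window whose seed begins with $\rho^{t-1}$ and whose trail begins with $j_0,\dots,j_{t-1}$. Sample the unassigned symbols $X(\rho^{t-1},j)$ of the block from this window's distribution, conditioned on all values assigned so far. Every such window contains all the symbols involved, so by consistency the choice of window does not matter. In particular, $\rho_t$ is independent of everything assigned up to this point. Now assign to the symbols $X(\rho^t,j)$ of the block the values forced by legality. The assigned values continue to have positive probability in every window that extends the current seed prefix and trail.

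If the block is a singleton, put $j_t=j_{t-1}$. Otherwise it is a pair $(j,j')$. Let $\Delta,\Delta'$ be the differences $X-a$ on its two coordinates before the round. By \eqref{eq:inv} they are not both zero. After the round the differences are $\Delta+\rho_t\Delta'$ and $\Delta'$. If the first is nonzero, put $j_t=j$. If it is zero then $\Delta'\ne0$; we put $j_t=j'$ and say that the trail \emph{climbs}. Either way \eqref{eq:inv} holds. At most one value of $\rho_t$ causes a climb, so a climb has probability at most $1/64$ given the past. The level of $j_t$ after round $t$ equals the number of climbs so far.

After step $T$, sample the unassigned hash symbols from their conditional distribution, and let $Y$ be the resulting hash value. We claim that $\Pr[Y=y\mid\rho]=\sigma(\rho,y)$. Fix $\rho$ and $y$, and consider the probability that the hash symbols equal $y$, conditioned on the values assigned so far. It is the same in all windows with seed $\rho$ that extend the current trail. Each sampling step preserves its expectation, while assigning forced values or extending the trail leaves it unchanged. It starts at $\sigma(\rho,y)$ and ends as the indicator of $Y=y$. This proves the claim, and hence $\sigma[a]=\Pr[Y=h_\rho(a)]$.

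If there are fewer than $L$ climbs, then $X(\rho^T,j_T)$ is a hash symbol, and $Y\ne h_\rho(a)$ by \eqref{eq:inv}. Therefore
\[ \sigma[a]\le\binom{8L}{L}64^{-L}\le(8e/64)^L\le\gamma.\qedhere \]
\end{proof}

Applying the lemma to the sketch of a single vector gives the ordinary collision bound.

\begin{cor}\label{cor:coll}
If $w\ne a$ then $\Pr_\rho[h_\rho(w)=h_\rho(a)]\le\gamma$. Hence $z_a\le(Sz)[a]\le z_a+\gamma\|z\|_1$ for all $z\ge0$.
\end{cor}

\section{Disjunctive Programming, One Gate at a Time}\label{sec:disj}
Regard a name in $\{0,1\}^N$ as a vector in $\F^d$ by padding it with zeros. Let $g$ be a partial map from names to names. If $z$ is supported on its domain, let $g_*z$ be the vector with $(g_*z)_v=\sum_{u:\,g(u)=v}z_u$.

\begin{lemma}\label{lem:move}
Suppose a circuit with at most $m$ gates of fan-in at most two decides the domain of $g$ and computes $g$, where $N\le m$ and $3m\le d$. Then there is a small cone $C(g)$ of pairs of tables of equal mass such that
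\begin{enumerate}
\item[(i)] $(Sz,Sg_*z)\in C(g)$ whenever $z\ge0$ is supported on the domain of $g$;
\item[(ii)] for all $(\sigma,\sigma')\in C(g)$ and all names $a$,
\[ \sigma[a]\le\sigma'[g(a)]+4m\gamma|\sigma|, \]
where $\sigma'[g(a)]$ means $0$ if $g(a)$ is undefined.
\end{enumerate}
\end{lemma}
\begin{proof}
An \emph{instruction} applies a partial map $\psi$ from $\{0,1\}^3$ to itself to three specified coordinates. We can compute $g$ by at most $4m$ instructions: evaluate the gates in unused coordinates, test the domain bit, copy the output gates to the first $N$ coordinates, and erase the gates. The test is undefined exactly when $g$ is. It suffices to prove the lemma for one instruction, with error $\gamma|\sigma|$ and for all $a\in\{0,1\}^d$. We can then join the cones using intermediate tables and add up the errors.

Let the instruction act on coordinates $i_1,i_2,i_3$. On vectors that have a given triple $\alpha\in\operatorname{dom}\psi$ in these coordinates, it is translation by a fixed vector $w^\alpha$. Define
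\[ (\Pi_\alpha\sigma)(\rho,y)=\sigma(\rho,y-h_\rho(w^\alpha)). \]
As $h_\rho$ is linear, $\Pi_\alpha$ takes the sketch of a vector to the sketch of its translate, and $(\Pi_\alpha\sigma)[a+w^\alpha]=\sigma[a]$ for every table $\sigma$. With sums over $\alpha\in\operatorname{dom}\psi$, the cone is given by
\[
\sigma=\sum_\alpha\sigma^\alpha,\qquad \sigma'=\sum_\alpha\Pi_\alpha\sigma^\alpha,\qquad \sigma^\alpha\in C(i_1,\alpha_1)\cap C(i_2,\alpha_2)\cap C(i_3,\alpha_3).
\]
For (i), split $z$ according to the triple. For (ii), let $\alpha$ be the triple of $a$. By Lemma~\ref{lem:pin}, the other triples contribute at most $\gamma|\sigma|$ in total to $\sigma[a]$. If $\alpha\in\operatorname{dom}\psi$, the remaining term is $\sigma^\alpha[a]=(\Pi_\alpha\sigma^\alpha)[a+w^\alpha]\le\sigma'[a+w^\alpha]$.
\end{proof}

\section{Compressing a Succinct System}\label{sec:main}
If $g$ is injective, applying Lemma~\ref{lem:move} to both $g$ and $g^{-1}$ forces two readouts to be nearly equal. So we write $A$ as a combination of partial permutation matrices, as is also done in the simulation of sparse Hamiltonians~\cite{AT}.

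\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta=1/\lceil8sK/\delta\rceil$. Round each entry of $A$ up to a multiple of $\eta$, obtaining $\tilde A$. We keep the original row and column lists. Write $b=b^+-b^-$ for the positive and negative parts of $b$. The \emph{allowance} $\beta_v$ of row $v$ is $\min(K,b^-_v)$ rounded up to a multiple of $\eta$. For $\beta\in\{\eta,2\eta,\dots,K\}$, let $\iota_\beta$ be the identity map on the rows with allowance $\beta$.

For each $k\in\{1,\dots,s\}$ we define a partition $\cU_k$ of the columns into \emph{classes}, some possibly empty. A column is classified by the $k$th entry of its list, according to the rounded value of that entry and the position of that entry in its row's list. For a class $U$, let $\alpha_U$ be this value, and let $g_U$ map each column of $U$ to the row containing its $k$th entry. The row and the position determine the column, so $g_U$ is injective. The columns with fewer than $k$ entries form one more class, for which $\alpha_U=0$ and $g_U$ is the identity on $U$. Summing over the classes of all $s$ partitions,
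\begin{equation}\label{eq:decomp} \tilde Az=\sum_U\alpha_U\,(g_U)_*(z|_U). \end{equation}

Let $R$ be the number of classes plus the number of values $\beta$. From the two given circuits we obtain circuits for all $g_U$, $g_U^{-1}$ and $\iota_\beta$, including tests for their domains. Let $m\ge N$ bound their sizes, and set $d=3m$. Both $R$ and $m$ are $\poly(s,K,1/\delta)$. Choose the least $L$ for which $2^L\ge d$ and
\[ \gamma(sK)^2\le\eta^2,\qquad 3R\xi\le\delta/2,\qquad\text{where }\xi=4m\gamma sK. \]
Then $2^L$ is also $\poly(s,K,1/\delta)$.

Let $u_1,\dots,u_n$ be the columns kept by $\pi$. The LP has variables $x\in\R^n$ and tables $\sigma,\sigma^U,\theta^U,\omega^\beta$, subject to
\begin{align}
&|\sigma|\le K,\qquad \sigma=\sum_{U\in\cU_k}\sigma^U &&\text{for all }k,\label{lp:split}\\
&(\sigma^U,\theta^U)\in C(g_U),\qquad(\theta^U,\sigma^U)\in C(g_U^{-1})&&\text{for all }U,\label{lp:move}\\
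&|\omega^\beta|\le sK,\qquad(\omega^\beta,\omega^\beta)\in C(\iota_\beta)&&\text{for all }\beta,\label{lp:supp}\\
&\Ex_\rho\sum_y\max\bigl(0,\omega^\beta(\rho,y)-\beta\bigr)\le\eta&&\text{for all }\beta,\label{lp:cap}\\
&\sum_U\alpha_U\theta^U+\sum_\beta\omega^\beta\ge Sb^+,\label{lp:row}\\
&0\le x_j\le\sigma[u_j]\le x_j+\eta&&\text{for all }j.\label{lp:x}
\end{align}
The maxima in \eqref{lp:cap} are modelled by extra variables. We can compute $Sb^+$ because the support of $b^+$ is given. So the LP can be written down in the stated time.

\medskip\noindent\emph{First inclusion.} Let $z\ge0$ satisfy $Az\ge b$ and $\|z\|_1\le K$. Then $\tilde Az\ge b$. Put $w_v=\max(0,-(\tilde Az)_v)$, so that
\[ \tilde Az+w\ge b^+,\qquad w_v\le\beta_v,\qquad\|w\|_1\le sK. \]
Take $x=\pi z$. Let $\sigma$, $\sigma^U$ and $\theta^U$ be the sketches of $z$, $z|_U$ and $(g_U)_*(z|_U)$, and let $\omega^\beta$ be the sketch of $w$ restricted to the rows with allowance $\beta$. Lemma~\ref{lem:move}(i), equation \eqref{eq:decomp} and Corollary~\ref{cor:coll} give all constraints except \eqref{lp:cap}.

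For \eqref{lp:cap}, suppose an entry $\lambda=\omega^\beta(\rho,y)$ exceeds $\beta$. Summing over the rows that contribute to this entry,
\[ \sum_{v\ne v'}w_vw_{v'}=\sum_vw_v(\lambda-w_v)\ge\lambda(\lambda-\beta)\ge\eta(\lambda-\beta). \]
Two distinct rows collide with probability at most $\gamma$. So the left side of \eqref{lp:cap} is at most $\gamma(sK)^2/\eta\le\eta$.

\medskip\noindent\emph{Second inclusion.} Take any solution of the LP, and define $z_u=\sigma[u]\in[0,K]$ for every column $u$. Fix a row $v$, and apply Lemma~\ref{lem:move}(ii) to \eqref{lp:move}. If $v$ is outside the image of $g_U$, then $0\le\theta^U[v]\le\xi$. If $v=g_U(u)$, then $|\theta^U[v]-\sigma^U[u]|\le\xi$. In this case also $0\le z_u-\sigma^U[u]\le\xi$, because $u$ lies in no other class of the same partition and the masses of these classes sum to at most $K$. The classes with $\alpha_U\neq0$ whose image contains $v$ correspond bijectively to the nonzero entries in row $v$ of $\tilde A$. Hence
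\[ \sum_U\alpha_U\theta^U[v]\le(\tilde Az)_v+2R\xi. \]
Next, \eqref{lp:supp} gives $\omega^\beta[v]\le\xi$ for $\beta\ne\beta_v$, and \eqref{lp:cap} gives $\omega^\beta[v]\le\beta+\eta$ for all $\beta$. So $\sum_\beta\omega^\beta[v]\le b^-_v+2\eta+R\xi$. Reading out \eqref{lp:row} at $v$, and using $(Sb^+)[v]\ge b^+_v$, we obtain
\[ (\tilde Az)_v\ge b_v-2\eta-3R\xi. \]
Replacing $\tilde A$ by $A$ loses at most $sK\eta$. Replacing each $z_{u_j}$ by $x_j$ loses at most $s\eta$, and makes $\pi z=x$. The total violation is at most $4sK\eta+3R\xi\le\delta$.
\end{proof}

\section{Dynamic Programming}\label{sec:dp}
We cannot apply Theorem~\ref{thm:main} directly to the usual pseudo-polynomial LP. Its dual solutions assign a value to each resource level, so their $\ell_1$ norm is exponential. We therefore add variables for intervals of levels.

A \emph{dyadic interval} is a set obtained from $D$ by repeated halving. A \emph{box} for a rule $e$ with $r$ tails is a product $\bI=I_0\times\dots\times I_r$ of dyadic intervals. The \emph{interval LP} has a variable $z(e,\bI)\ge0$ for each rule and box, meant to count the applications of $e$ whose usages $(t_0,\dots,t_r)$ lie in $\bI$. Write $z_j(e,I)$ for the variable whose box has $I_j=I$ and all other sides equal to $D$, and put $x_e=z_0(e,D)$. The constraints are
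\begin{align}
z(e,\bI)&=z(e,\bI')+z(e,\bI'')&&\text{if halving a side of $\bI$ gives $\bI',\bI''$},\label{i:split}\\
z(e,\bI)&=0&&\text{if }\phi_e(\min I_1,\dots,\min I_r)>\max I_0,\label{i:zero}\\
\sum_{e:\,v_0(e)=v}z_0(e,I)&=\sum_{e,\,j\ge1:\,v_j(e)=v}z_j(e,I)&&\text{for non-root $v$ and dyadic $I$}.\label{i:flow}
\end{align}
Each variable occurs in $O(1)$ equations, and each equation has $O(s)$ terms. These can be listed using the circuits for the $\phi_e$. After dividing by $2$ and writing each equation as two inequalities, the system is $\poly(s)$-succinct.

The following is weak duality with errors. It does not require tails to precede heads.

\begin{lemma}\label{lem:dual}
Let $|V|,|E|\le s$, and let $z\ge0$ satisfy each of \eqref{i:split}--\eqref{i:flow} within $\delta$. Let $\cJ$ partition $D$ into $q$ dyadic intervals. Let $f_v,g_e:D\to[-\Lambda,\Lambda]$ be constant on each interval of $\cJ$, with $f_{\rm root}$ identically $\mu$. Suppose that
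\begin{equation}\label{eq:pot}
g_e(t_0)+\sum_{j\ge1}f_{v_j(e)}(t_j)\ge f_{v_0(e)}(t_0)\qquad\text{whenever }\phi_e(t_1,\dots,t_r)\le t_0.
\end{equation}
Then
\[ \sum_e\sum_{I\in\cJ}g_e(I)\,z_0(e,I)\ \ge\ \mu\sum_{e:\,v_0(e)={\rm root}}x_e-10sq^3\Lambda\delta. \]
\end{lemma}
\begin{proof}
For $\bI\in\cJ^{r+1}$, let $\kappa(e,\bI)=g_e(I_0)+\sum_{j\ge1}f_{v_j(e)}(I_j)-f_{v_0(e)}(I_0)$. If \eqref{i:zero} applies to the box, then $z(e,\bI)\le\delta$. Otherwise $\kappa(e,\bI)\ge0$, by \eqref{eq:pot} at the point $(\max I_0,\min I_1,\dots,\min I_r)$. Thus
\[ \sum_{e}\sum_{\bI\in\cJ^{r+1}}\kappa(e,\bI)z(e,\bI)\ge-4sq^3\Lambda\delta. \]
The partition $\cJ$ arises from $q-1$ halvings. So by \eqref{i:split}, the sum of $z(e,\bI)$ over these boxes with $I_j=I$ is within $q^2\delta$ of $z_j(e,I)$. Expand $\kappa$ and make these substitutions, at a cost of at most $4sq^3\Lambda\delta$. By \eqref{i:flow}, the terms involving $f_v$ for non-root $v$ now cancel, up to $sq\Lambda\delta$ in total. Finally, $\sum_{I\in\cJ}z_0(e,I)$ is within $q\delta$ of $x_e$. Substituting this in the root terms costs at most $sq\Lambda\delta$.
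\end{proof}

If some functions on $D$ have $p$ jumps in total, then they are all constant on the parts of a partition into at most $pB+1$ dyadic intervals. To find it, keep halving any interval with a jump inside it; each jump is inside at most $B$ dyadic intervals.

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
First remove every rule that occurs in no solution of the root, and fix its variable to $0$. By monotonicity we can test a rule in polynomial time: compute bottom-up, for each subproblem, the least usage of a solution and the least usage of a solution containing that rule.

Add the equation $\sum_{e:\,v_0(e)={\rm root}}x_e=1$ to the interval LP. Each rule application lies in at most $(B+1)^3$ boxes, so each solution of the root gives a feasible $z$ with $\|z\|_1\le K:=s(B+1)^3$. Theorem~\ref{thm:main}, with error $\delta/2$, yields $Q\supseteq P$ such that every $x\in Q$ extends to some $z\ge0$ satisfying all the equations within $\delta$. We choose $\delta$ below.

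Let $c\in[-1,1]^E$. Round it down to a vector $c'$ of multiples of $1/M$, where $M=\lceil2s/\epsilon\rceil$. Put $\mu=\min_Pc'\cdot x$, so that $\mu\ge\min_Pc\cdot x-\epsilon/2$. Number the subproblems $1,\dots,|V|$ with tails before heads, and put $\Lambda_v=(s+1)(|V|-v+1)$. For non-root $v$, let $f_v(t)$ be the least $c'$-cost of a solution of $v$ with usage $t$, or $\Lambda_v$ if there is none. Costs of solutions lie in $[-s,s]$, so $f_v$ is nonincreasing and has at most $2sM+1$ jumps. Let $f_{\rm root}=\mu$ and $g_e=c'_e$.

We check \eqref{eq:pot}. If every tail has a solution with the given usage, combine the cheapest ones using $e$. Otherwise some tail contributes at least $\Lambda_{v_0(e)}+s+1$, the other terms contribute at least $-s-1$, and $f_{v_0(e)}\le\Lambda_{v_0(e)}$.

So Lemma~\ref{lem:dual} applies with $\Lambda=s(s+1)$ and $q\le s(2sM+1)B+1$. Recall that $\sum_Iz_0(e,I)$ is within $q\delta$ of $x_e$, and that the root rules sum to $1$ within $\delta$. Hence
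\[ c\cdot x\ge c'\cdot x\ge\mu-12sq^3\Lambda\delta\qquad\text{for all }x\in Q. \]
The bounds on $q$ and $\Lambda$ do not depend on $c$. Thus one choice of $\delta=1/\poly(s,1/\epsilon)$ gives $\min_Qc\cdot x\ge\min_Pc\cdot x-\epsilon$ for all $c\in[-1,1]^E$. By separation, every point of $Q$ is within $\ell_1$ distance $\epsilon$ of $P$.

Now let $c\ge0$, and let $\OPT$ be the optimum over $P$. When maximizing, $\|c\|_\infty\le\OPT$ on the remaining rules, since each occurs in a solution. So the error is at most $\epsilon\,\OPT$. When minimizing, replace each $c_e$ by $\min(c_e,\OPT)$. This preserves the optimum over $P$, because rule counts are nonnegative integers, and it cannot raise the optimum over $Q$. Again the error is at most $\epsilon\,\OPT$.
\end{proof}

\begin{cor}
The following problems with nonnegative objectives have cost-independent LP relaxations with integrality gap $1+\epsilon$, constructible in time polynomial in the input length and $1/\epsilon$: restricted shortest path; minimizing the weight of late jobs on one machine; packing and covering knapsack with arbitrary finite multiplicities; and single-item capacitated lot-sizing.
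\end{cor}
\begin{proof}
In the first three cases the natural variables are nonnegative linear functions of the rule counts, so it suffices to describe the program.

For paths, a subproblem is a node and a number of arcs used. A rule adds the length of an arc, and returns $\infty$ above the budget. Solutions are walks, and each walk contains a path that is no longer and no dearer. For late jobs, consider the jobs in order of due date. One rule declares a job late. Another adds its processing time, and returns $\infty$ if the due date is missed. For knapsack, split each multiplicity into logarithmically many bundles whose subset sums are the permitted quantities, and take or leave each bundle. The resource is the weight taken when packing, and the weight left when covering.

In lot-sizing, demands and capacities are integers, and we pay for setups, production and stock. Let the resource be a large constant minus the stock. In each period, rules decide whether to set up and, if so, choose the production in bundles. A last rule meets the demand and discards all stock above a limit, which it chooses from $0$ and the numbers $\lfloor(1+\epsilon)^j\rfloor$. This limit is a linear function of the rule counts, and we constrain it to be at most $1+\epsilon$ times the stock variable. Every integral plan satisfies this with its smallest sufficient limits. Conversely, a solution of the program gives a plan whose stocks are within the chosen limits, since discarded units need not be produced. For fixed setups the plans form an integral flow polytope, so the LP is a relaxation with gap $1+O(\epsilon)$. In all cases we finish by rescaling $\epsilon$.
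\end{proof}

\section{Adding Capacities: Flows over Time}\label{sec:flow}
We now link several interval LPs by exponentially many capacity constraints. The commodities may have very different scales, so we write each constraint once for each scale.

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Let the network have $n$ nodes, and assume $\epsilon<1/2$. Compute the maximum throughput $M_i$ of each commodity on its own~\cite{FF}. Discard those with $M_i=0$, and order the rest so that $M_1\le\dots\le M_k$. Take the least $B\ge1$ with $2^B>H$.

For commodity $i$, the subproblems are the nodes and a new root. There is a rule with no tails whose head is the source, with $\phi=0$. Each arc $e=(v,w)$ gives a rule with tail $v$, head $w$ and $\phi_e(t)=t+\tau_e$. A final rule has the sink as its tail, the root as its head, and $\phi(t)=t$. All values above $H$ are replaced by $\infty$. Let $z^i$ be the variables of the corresponding interval LP, and let $x_i$ be $M_i$ times the count of the final rule. For every arc $e$, dyadic interval $I$ and $j\le k$, add
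\begin{equation}\label{eq:capacity} \sum_{i\le j}\frac{M_i}{M_j}\,z^i_0(e,I)\le\frac{u_e|I|}{M_j}. \end{equation}
The whole system is succinct. A complete timed path is a solution with at most $n+1$ rules, whose usages are its arrival times. So a flow over time, with commodity $i$ divided by $M_i$, gives a feasible vector of norm at most $k(n+1)(B+1)^3$. Theorem~\ref{thm:main} yields $Q\supseteq P$, each point $x$ of which extends to a vector $z\ge0$ satisfying all constraints within $\delta$.

Fix such a point, let $c\ge0$, and put $\OPT=\max_Pc\cdot x$. Note that $c_iM_i\le\OPT$. By LP duality there are prices $p_e(t)\ge0$ for arriving along $e$ at time $t$, such that $\sum_{e,t}u_ep_e(t)=\OPT$ and every complete timed path of commodity $i$ has price at least $c_i$.

Suppose $c_i>0$, and round the prices down to multiples of $\epsilon c_i/n$. Let $f^i_v(t)$ be the least rounded price of a timed path of commodity $i$ that reaches $v$ by time $t$, capped at $c_i$; it is $c_i$ if there is no such path. This function is nonincreasing and takes at most $n/\epsilon+2$ values. It is $0$ at the source, and at least $(1-\epsilon)c_i$ at the sink for $t\le H$. For an arc $e=(v,w)$, put
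\[ g^i_e(t)=\max\bigl(0,\,f^i_w(t)-f^i_v(t-\tau_e)\bigr)\quad\text{if }t\ge\tau_e, \]
and $g^i_e(t)=0$ otherwise. A path to $v$ can be extended by $e$, or cut short if it already visits $w$. Hence $g^i_e(t)\le\min(c_i,p_e(t))$. Put $g^i=0$ on the two other rules and $f^i_{\rm root}=(1-\epsilon)c_i$. Then \eqref{eq:pot} holds, by monotonicity of $f^i_v$. If $c_i=0$, let all these functions be zero.

All these functions are constant on the parts of a dyadic partition $\cJ$ whose size has a polynomial bound independent of $c$. Apply Lemma~\ref{lem:dual} to commodity $i$ with $\Lambda=c_i$, multiply by $M_i$, and sum. This gives
\begin{equation}\label{eq:sum}
(1-\epsilon)\,c\cdot x\le\sum_e\sum_{I\in\cJ}\sum_ig^i_e(I)M_iz^i_0(e,I)+W\delta\,\OPT,
\end{equation}
where $W$ is polynomial in the input length and $1/\epsilon$.

Fix $e$ and $I$. For $0\le\lambda<\max_ig^i_e(I)$, let $j$ be the largest index with $g^j_e(I)>\lambda$. By \eqref{eq:capacity},
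\[ \sum_{i:\,g^i_e(I)>\lambda}M_iz^i_0(e,I)\le u_e|I|+\delta M_j. \]
Integrate over $\lambda$. Each $j$ is used on a range of length at most $c_j$, so
\[ \sum_ig^i_e(I)M_iz^i_0(e,I)\le u_e|I|\max_ig^i_e(I)+\delta\sum_jc_jM_j\le\sum_{t\in I}u_ep_e(t)+k\delta\,\OPT. \]
Substituting in \eqref{eq:sum}, an inverse-polynomial $\delta$ independent of $c$ gives $(1-\epsilon)c\cdot x\le(1+\epsilon)\OPT$. Since $P$ is a down-closed polytope and $x\ge0$, it follows that $x\in\frac{1+\epsilon}{1-\epsilon}P$. Rescaling $\epsilon$ completes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}
We close with the limits of these results. Let $\COR(n)=\operatorname{conv}\{ww^{\mathsf T}\mid w\in\{0,1\}^n\}$. For $a\in\{0,1\}^n$, the function $\ell_a(x)=\langle2\operatorname{diag}(a)-aa^{\mathsf T},x\rangle$ has coefficients in $\{0,\pm1\}$ and is at most $1$ on $\COR(n)$. Braun et al.~\cite{BFPS} proved that if the projection of an LP contains $\COR(n)$ and satisfies $\ell_a\le2$ for all $a$, then the LP has size $2^{\Omega(n)}$. In each of the first four examples below, the conclusion of Theorem~\ref{thm:main} would give such an LP.

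\begin{itemize}
\item \emph{Columns must be sparse.} Take the system $\ell_a(x)\le1$ for all $a$, with $K=n^2$ and $\delta=1/2$. Its rows are sparse.
\item \emph{Rows must be sparse.} Take $x=\sum_wz_www^{\mathsf T}$ and $\sum_wz_w=1$, with $K=n^2+1$ and $\delta=1/K$. Its columns are sparse.
\item \emph{The dependence on $K$ cannot be $K^{o(1)}$.} Place a copy $x^p$ of $x$ at each node $p$ of a binary tree of depth $n$. Require each child to equal its parent, require $\ell_a(x^a)\le1$ at leaf $a$, and project onto the root copy. This system is $\poly(n)$-succinct, and we can take $K=2^{n+1}n^2$ and $\delta=1/(n^3+1)$.
\item \emph{The dependence on $\delta$ cannot be $(1/\delta)^{o(1)}$.} In the same tree, let each child be half its parent, and require $\ell_a(x^a)\le2^{-n}$. Now take $K=(n+1)n^2$ and $\delta=2^{-n}/(4n^2)$.
\item \emph{The circuits are needed.} Let $X\subseteq\{0,1\}^n$ be arbitrary. Give each prefix $p$ variables $\lambda_p$ and $x^p\in[0,\lambda_p]^n$, equal to the sums of those of its two children if $|p|<n$. Require $x^p_i=p_i\lambda_p$ for $i\le|p|$, $\lambda_\emptyset=1$, and $\lambda_a=0$ at leaves $a\notin X$. This system is sparse, and each point of $X$ is $x^\emptyset$ in a solution of norm at most $(n+1)^2$. If $a\notin X$, expanding along the path to $a$ shows $\|x^\emptyset-a\|_1\ge1-O(n^2\delta)$ for solutions with error $\delta$. So $Q\cap\{0,1\}^n=X$ for a suitable $\delta=\Theta(n^{-2})$. By counting, some $X$ requires an LP of exponential encoding length.
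\end{itemize}

Likewise, the distance guarantee in Theorem~\ref{thm:dp} fails for two resources of exponential range. Over $0$-$1$ variables, the equations $w_i+w_j+2(1-x_{ij})+y_{ij}=3$ force $x=ww^{\mathsf T}$. Combining them as digits in base $6$ gives one subset-sum equation. This amounts to two budgets, one on the weight taken and one on the weight left. The resulting polytope $P$ has $\COR(n)$ as a coordinate projection, so any LP relaxation within $\ell_1$ distance $1$ of it has exponential size.

Our polynomials have very large degree, and the LPs are not practical. The main expense is Lemma~\ref{lem:pin}, and a smaller formulation there would improve all three theorems. It would also be interesting to know whether the integer hull for spanning trees with one budget constraint has a fully polynomial approximation of this kind. We do not know a succinct formulation of that problem with dual solutions of small norm.

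\end{document}
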